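# Exact Limits on the Guaranteed Speed-Up of Cyclic SAGE over EM for Superimposed Signals

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The space-alternating generalized EM (SAGE) method leaves the choice of hidden-data spaces to the designer. This paper asks how much speed-up over EM that freedom can guarantee. We consider $p$ linear signals in Gaussian noise, with a separable quadratic penalty, visited in a fixed cyclic order. The spaces may change adaptively at every step, subject to an ordering condition that all linear Gaussian spaces satisfy.**

**Let $p$ be even and let $\rho$ be the convergence factor of EM. We prove that the best worst-case contraction of the error in one cycle is exactly $\rho/(2-\rho)$, and that the noise shares $1,\frac12,\frac13,\ldots,\frac13,\frac12,1$ attain it. Over many cycles, the best guaranteed speed-up is exactly four, in root mean square and up to an additive error that vanishes as $\rho\to1$. We also show that the published claim that the standard SAGE algorithm has a smaller root-convergence factor than EM holds for all such problems if and only if $p\le19$.**

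## I. Introduction

The EM algorithm [2] for superimposed signals splits the noise among the $p$ signals and updates them together [3]. The SAGE algorithm of Fessler and Hero [1] visits the signals in turn and assigns all of the noise to the one being updated. Two claims in [1] support this choice. Theorem 2 of [1] says that SAGE has the smaller root-convergence factor, and Appendix C of [1] says that less informative hidden data always give faster convergence. Since the Fisher information of the hidden data falls by a factor $p$, one might hope for a gain that grows with $p$.

Both claims need correction. The proof of the first treats the eigenvalues of a Gauss–Seidel matrix as real, and the second refers to the same argument. A counterexample settles little, however, because SAGE permits a new hidden-data space at every step. The question is what the *best* use of that freedom can guarantee.

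We answer it for the linear Gaussian model with a separable quadratic penalty and a fixed cyclic order. Let $p$ be even, and let the spaces satisfy the ordering condition of Definition 1. The best guarantee for one cycle is half the time constant of EM (Theorems 1 and 2). The best guarantee over many cycles, in the sense of Definition 3, is four EM iterations per cycle (Theorems 1 and 3). Neither constant depends on $p$. For designs that do not change from cycle to cycle, Theorems 4 and 5 replace the two claims of [1].

Meng [4] showed that rate comparisons among EM-type methods can defy intuition. The closest quantitative work concerns coordinate descent. Sun and Ye [5] proved that exact cyclic coordinate descent can be slower than gradient descent by a factor of order $p$. Their example, also studied by Lee and Wright [6], is the equicorrelated matrix that we use below. They do not discuss SAGE, but the failure of [1, Theorem 2] for $p\ge20$ can be read from their analysis. Gaitonde and Mossel [7] compare products and averages of projections, sharply up to a constant factor. For two exact projections the sharp bounds are classical [8].

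Shortened steps have been analyzed for a common step size [9], [10]. For smooth convex objectives, step sizes have been optimized numerically for a few blocks and cycles [11], [12]. In comparison, our lower bound covers every adaptive sequence of shortened steps, and two explicit designs match its constants for every even $p$.

Section II defines the designs and proves the lower bound. Sections III and IV give the two matching designs, and Section V treats asymptotic rates. The longer proofs are in Appendices A–C.

## II. Cyclic SAGE Designs

### A. Problem

After whitening, the measurement is

$$Y=A_1\theta_1+\cdots+A_p\theta_p+\text{noise},\qquad \text{noise}\sim\mathcal N(0,I),$$

where $p\ge2$ and $A=[A_1\ \cdots\ A_p]\neq0$. Each $\theta_k$ may be a vector; in [1] it is a scalar. The objective is

$$\Phi(\theta)=-\tfrac12|y-A\theta|^2-\tfrac12\theta'P\theta,\qquad P=\operatorname{diag}\{P_k\}\ge0,$$

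where $|\cdot|$ is the Euclidean norm. Write $F=A'A=L+D+L'$, where $L$ is strictly lower block triangular and $D=\operatorname{diag}\{D_k\}$ with $D_k=A_k'A_k$. Assume that $H=F+P$ is positive definite.

Let $\hat\theta$ maximize $\Phi$, and let $x=\theta-\hat\theta$. We use

$$\langle x,z\rangle=x'Hz,\qquad \|x\|^2=\langle x,x\rangle=2\big(\Phi(\hat\theta)-\Phi(\theta)\big),$$

and $\dagger$ denotes the adjoint for this inner product. The error after $N$ cycles is $x^N$, and $J$ is the $p\times p$ matrix of ones.

The EM iteration of [1, Sec. IV-A] is $x\leftarrow(pD+P)^{-1}(pD-F)x$. Its norm equals its spectral radius $\rho$. We call $\tau=\rho/(1-\rho)$ its *time constant*. Since $pD-F\ge0$, the time constant is the least number such that

$$pD-F\le\tau H. \tag{1}$$

### B. Hidden-Data Spaces

To give signal $k$ the *noise share* $\beta\in(0,1]$, take $X\sim\mathcal N(A_k\theta_k,\beta I)$, and form $Y$ by adding the other signals and independent noise of covariance $(1-\beta)I$. This space is admissible and has Fisher information $D_k/\beta$. By [1, (22)], its SAGE step is

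$$x_k\leftarrow x_k-(D_k/\beta+P_k)^{-1}(Hx)_k. \tag{2}$$

The algorithm of [1] uses $\beta=1$.

The lower bound permits much more general spaces. Suppose that $\theta_k$ is a scalar and that $\bar\theta$ is the current estimate. By [1, (9)], the M-step for an admissible space $X$ maximizes $\Phi(\bar\theta+te_k)-\kappa(t)$ over $t$. Here $e_k$ is the $k$th unit vector, and

$$\kappa(t)=\mathrm{KL}\big(f_{X|Y}(\cdot\mid y;\bar\theta)\,\big\|\,f_{X|Y}(\cdot\mid y;\bar\theta+te_k)\big).$$

*Definition 1:* The space is *ordered* if $\kappa(t)$ is always nondecreasing as $t$ moves away from $0$ in either direction.

A one-parameter exponential family whose natural parameter is monotone in $\theta_k$ is ordered. Indeed, its conditional law is an exponential family with the same natural parameter, and $\kappa$ is convex in that parameter. This covers all the linear Gaussian spaces of [1, Sec. IV].

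*Definition 2:* A *cyclic design* visits $k=1,\ldots,p$ in every cycle. At each visit it either skips the update or performs a SAGE step with an admissible space, which must be ordered if $\theta_k$ is a scalar. Its choices may depend on the problem, the data, all past iterates, and random numbers.

An ordered space cannot overshoot. Let $t^*$ maximize the strictly concave function $\Phi(\bar\theta+te_k)$. In the M-step, a point beyond $t^*$ loses to $t^*$, and a point on the other side of $0$ loses to $0$. Hence

$$\text{the step lies between }0\text{ and }t^*. \tag{3}$$

The same holds after any number of subiterations at one visit.

Admissibility alone does not imply (3). Let $s=H_{kk}^{1/2}(t-t^*)$, which is a function of $\theta$ and $y$. Fix $c>0$ and put $\gamma=c^2/(1+c^2)$. Take $X=(Y,Z)$, where, given $Y=y$, the variable $Z$ is normal in $\mathbb R^2\cong\mathbb C$ with identity covariance and mean $\psi(s)=cs|s|^{i\pi/\ln\gamma}$, with $\psi(0)=0$. From the current value $\bar s$, the M-step minimizes

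$$s^2+|\psi(s)-\psi(\bar s)|^2\ \ge\ s^2+c^2(|s|-|\bar s|)^2 .$$

The left side attains the minimum of the right side only at $s=-\gamma\bar s$. This artificial space therefore over-relaxes.

### C. A Lower Bound for All Cyclic Designs

*Theorem 1:* Let $p$ be even and $\tau>0$. There are a problem with scalar parameters and EM time constant $\tau$, and an initial error $x^0\ne0$, such that every run of every cyclic design satisfies

$$\frac{\|x^N\|}{\|x^0\|}\ \ge\ \frac{\tau}{\tau+2}-\frac{4(N-1)}{\tau},\qquad N\ge1. \tag{4}$$

*Proof:* Put $m=p/2$ and $\varepsilon=p/\tau$. Take $F=J$ and $P=\varepsilon I$. By (1), the EM time constant is $\tau$.

Introduce the extra variable $u=-\varepsilon^{-1}\sum_kx_k$. Then

$$(Hx)_k=\varepsilon(x_k-u),\qquad \|x\|^2=\varepsilon\Big(\sum_kx_k^2+\varepsilon u^2\Big).$$

By (3), every step has the form

$$(x_k,u)\leftarrow\big(x_k-\varepsilon s(x_k-u),\ u+s(x_k-u)\big),\qquad 0\le s\le\frac1{1+\varepsilon}.$$

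Both new values are convex combinations of the old ones. Thus an interval that contains $x_1,\ldots,x_p,u$ initially contains them forever.

Start from $x_k=m$ for $k\le m$ and $x_k=-(m+\varepsilon)$ for $k>m$. Then $u=m$, the interval has length $p+\varepsilon$, and

$$\|x^0\|^2=\varepsilon m(m+\varepsilon)(p+\varepsilon).$$

Let $S=\sum_{k\le m}x_k$. During the first half of a cycle $S+\varepsilon u$ is constant, and during the second half $S$ is constant. Hence $S$ falls by at most $\varepsilon(p+\varepsilon)$ per cycle. It cannot fall in the first cycle, because $u$ starts at the top of the interval. After $N$ cycles, therefore,

$$S\ge m^2-(N-1)\varepsilon(p+\varepsilon).$$

Since $\sum_{k>m}x_k+\varepsilon u=-S$, the Cauchy–Schwarz inequality gives

$$\|x^N\|^2\ge\varepsilon S^2\Big(\frac1m+\frac1{m+\varepsilon}\Big).$$

Using $m=\varepsilon\tau/2$, we obtain

$$\frac{\|x^N\|}{\|x^0\|}\ge\frac{S}{m(m+\varepsilon)}\ge\frac{\tau}{\tau+2}-(N-1)\frac{4(\tau+1)}{\tau(\tau+2)},$$

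which implies (4). □

The argument depends only on $H$. It therefore also applies to $F=J+tI$ and $P=(\varepsilon-t)I$ for $0<t\le\varepsilon$. These problems have full column rank, as assumed in [1], and their EM time constant is $\tau+(p-1)t/\varepsilon$. Small $t$ changes the time constant arbitrarily little, while $t=\varepsilon$ removes the penalty and adds only $p-1$.

## III. Design 1: Harmonic Noise Shares

### A. Algorithm

The first design uses shares that depend only on position in the cycle.

```
Harmonic SAGE Algorithm
for N = 1, 2, ... {
    for k = 1, ..., p {
        d_k := min(k, p + 1 − k)
        apply (2) to signal k with share 1/d_k
    }
}
```

A cycle costs the same as a cycle of the algorithm in [1].

### B. Convergence

*Theorem 2:* Let $p$ be even. For every problem of Section II-A and every $x^0$, the harmonic design satisfies

$$\|x^1\|\le\frac{\tau}{\tau+2}\|x^0\|=\frac{\rho}{2-\rho}\|x^0\|. \tag{5}$$

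For each $\rho\in(0,1)$, no cyclic design guarantees a smaller factor.

The factor in (5) has time constant exactly $\tau/2$. The proof runs half a cycle forward and half a cycle backward, and observes that each half computes a running mean.

*Proof:* Optimality is (4) with $N=1$. To prove (5), we begin with a single step. If it adds $s$ to block $k$ of $x$, then $(d_kD_k+P_k)s=-(Hx)_k$. It therefore lowers $\|x\|^2$ by

$$\Delta_k=s'\big((2d_k-1)D_k+P_k\big)s.$$

The $k$th diagonal block of (1) gives $(2d_k-2)D_k\le(p-1)D_k\le\tau(D_k+P_k)$. Hence $(1+\tau)(2d_k-2)|A_ks|^2\le\tau\Delta_k$. Since $d_k\le p/2$,

$$d_k(d_k-1)|A_ks|^2\le\tfrac p4\rho\,\Delta_k. \tag{6}$$

Define $w_k=Ax+d_kA_ks$, where $x$ is the state before the step. The step equation becomes

$$A_k'w_k+P_k(x_k+s)=0. \tag{7}$$

Each step is a self-adjoint linear map $M_k$. Let $M=M_p\cdots M_1$ and $\sigma=\|M\|$. A cycle leaves the norm unchanged only if all its steps vanish, which forces $x=0$. Thus $\sigma<1$. Suppose, for a contradiction, that $\sigma>\tau/(\tau+2)$. Then

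$$\tau<\frac{2\sigma}{1-\sigma},\qquad \rho<\frac{2\sigma}{1+\sigma}. \tag{8}$$

Choose unit vectors $x,\tilde x$ with $Mx=\sigma\tilde x$ and $M^\dagger\tilde x=\sigma x$, and put $m=p/2$. Run steps $1,\ldots,m$ from $x$, ending at $\xi$. Run steps $p,\ldots,m+1$ from $\tilde x$, ending at $\tilde\xi$. Then $\langle\xi,\tilde\xi\rangle=\sigma$.

Let $z^{(1)}$ agree with $\tilde x$ on the first $m$ blocks and vanish elsewhere. Let $z^{(2)}$ agree with $x$ on the last $m$ blocks and vanish elsewhere. Each block changes only once in a cycle, so

$$\xi=\sigma z^{(1)}+z^{(2)},\qquad \tilde\xi=z^{(1)}+\sigma z^{(2)}.$$

Put $z=z^{(1)}+z^{(2)}\neq0$, $a=Az^{(1)}$, $b=Az^{(2)}$, and

$$Z=\sigma\|z\|^2+2(1-\sigma)a'b.$$

Since $\langle z^{(1)},z^{(2)}\rangle=a'b$, the total decrease in the two runs is

$$\sum_k\Delta_k=\frac2\sigma\langle\xi,\tilde\xi\rangle-\|\xi\|^2-\|\tilde\xi\|^2=\frac{1-\sigma^2}{\sigma}Z. \tag{9}$$

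In either run, the $j$th step has $d_k=j$. Let $r_j$ be $A$ times the state after that step. Its vector $w_k$ equals $jr_j-(j-1)r_{j-1}$, so $r_j$ is the mean of the first $j$ such vectors. The final means of the two runs are therefore $\sigma a+b$ and $a+\sigma b$.

Let $W$ be the sum over both runs of the squared deviations of the $w_k$ from the mean of their run. By the updating formula for a sum of squares [13], the $j$th step contributes $j(j-1)|r_j-r_{j-1}|^2$. Thus (6) and (9) give

$$W\le\frac p4\,\rho\,\frac{1-\sigma^2}{\sigma}Z. \tag{10}$$

Let $Q$ be the corresponding sum for the vectors $A_kz_k$, whose means in the two runs are $a/m$ and $b/m$. By (1),

$$pQ=z'(pD-F)z-|a-b|^2\le\tau\|z\|^2+4a'b. \tag{11}$$

In both runs the updated value of block $k$ is $\sigma z_k$. So (7) gives $\sum_kw_k'A_kz_k=-\sigma z'Pz$. The sum of the inner products of the two sets of deviations is therefore

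$$-\sigma z'Pz-(\sigma a+b)'a-(a+\sigma b)'b=-Z.$$

By Cauchy–Schwarz, $Z^2\le WQ$.

On the other hand, (8) and (11) give $0\le pQ<2Z/(1-\sigma)$, so $Z>0$. Then (8) and (10) give $W\le p(1-\sigma)Z/2$. Hence $WQ<Z^2$, a contradiction. □

For odd $p$, insert a dummy block with $A_k=0$ and $P_k=1$. Since $pD\le(\tau+1)H$, the factor $\tau/(\tau+2)$ remains valid with $\tau$ replaced by $\tau+(\tau+1)/p$. We do not claim optimality in that case.

## IV. Design 2: Random Skipping

### A. Algorithm

For large $\tau$, the bound (4) allows the first cycle to be worth two EM iterations and each later cycle to be worth four. The following design attains the second constant for even $p$.

```
Half-Circle SAGE Algorithm
k := 1
repeat {
    apply (2) to signal k with share 1
    draw l from {0, ..., p/2}, with probability 1/p at each end
        and probability 2/p at each interior value
    advance l places along the cycle, skipping the signals passed
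}
```

A jump of length zero repeats an exact maximization and changes nothing, so this is a cyclic design. The mean jump is $p/4$. The transition matrix $T$ of the index satisfies

$$T+T'=\frac2pJ. \tag{12}$$

Thus its symmetric part is that of independent uniform sampling, although the index moves only a quarter of a cycle per step on average.

### B. Convergence

*Theorem 3:* Let $p$ be even. There is a constant $C_p$, depending only on $p$, such that for every problem of Section II-A, every $x^0$, and every $N$, the half-circle design satisfies

$$\big(E\|x^N\|^2\big)^{1/2}\le\big(\rho^{4N}+C_p\tau^{-1/8}\big)\|x^0\|.$$

The proof is in Appendix A. For independently sampled indices, the corresponding rate per step is due to Nesterov [14].

*Definition 3:* For a given $p$, a design *guarantees speed-up $c$* if

$$\big(E\|x^N\|^2\big)^{1/2}\le\big(\rho^{cN}+\eta(\rho)\big)\|x^0\|$$

for all problems, all $x^0$, and all $N$, where $\eta(\rho)\to0$ as $\rho\to1$.

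*Corollary 1:* For every even $p$, the largest speed-up that a cyclic design can guarantee is exactly $4$.

*Proof:* Theorem 3 attains $c=4$. Conversely, take $N=\lceil\alpha\tau\rceil$ in Theorem 1 and let $\tau\to\infty$. A guarantee of speed-up $c$ then gives $1-4\alpha\le e^{-c\alpha}$ for all $\alpha>0$. Letting $\alpha\to0$ gives $c\le4$. □

By the remark after Theorem 1, the corollary also holds within the class of unpenalized problems of full column rank.

## V. Asymptotic Convergence Rates

The figure of merit in [1] is the root-convergence factor. By [1, (40)], a fixed choice of smooth hidden-data spaces has the linearized iteration matrix

$$I-(D+P+\Omega+L)^{-1}H, \tag{13}$$

where $\Omega\ge0$ is the block-diagonal missing information. For fixed shares, $\Omega_k=(1/\beta_k-1)D_k$. Let $\rho_S$ be the spectral radius of (13), and let $\tau_S=\rho_S/(1-\rho_S)$.

### A. A Common Share

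Define

$$b_p=\frac12\cot\frac\pi p,\qquad n=\frac1\beta-\frac12,\qquad c_p(\beta)=\frac{pn}{n^2+b_p^2}.$$

In particular, $c_p(1)=2p\sin^2(\pi/p)$.

*Theorem 4:* Let $p\ge2$, and give every signal the share $\beta\in(0,1]$.

1. Every problem of Section II-A satisfies
$$\tau_S\le\frac{\tau+1}{c_p(\beta)}+\frac p{3n}+\frac12 .$$
2. For $F=J+\varepsilon I$ and $P=0$, the ratio $\tau/\tau_S$ tends to $c_p(\beta)$ as $\varepsilon\to0$.
3. For $\beta=1$, the inequality $\rho_S<\rho$ holds for every problem of Section II-A if and only if $p\le19$.

The proof is in Appendices B and C. For $\beta=1$, part 2 is essentially the calculation of [5]. The counterexamples for $p\ge20$ have scalar parameters, full column rank, and no penalty, so they satisfy all the hypotheses of [1, Theorem 2].

### B. The Best Fixed Shares

For $p\ge5$, the function $c_p$ is largest at

$$\beta^*=\frac2{1+\cot(\pi/p)}<1,\qquad c_p(\beta^*)=p\tan\frac\pi p .$$

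| $p$ | 5 | 10 | 19 | 20 | 100 |
|---|---|---|---|---|---|
| $c_p(1)$ | 3.45 | 1.91 | 1.03 | 0.98 | 0.20 |
| $c_p(\beta^*)$ | 3.63 | 3.25 | 3.17 | 3.17 | 3.14 |

On the family in part 2 of Theorem 4, the *more* informative choice $\beta^*$ is faster than $\beta=1$ by the limiting factor $1/\sin(2\pi/p)$. This contradicts the principle in [1, Appendix C].

*Theorem 5:* Let $p\ge5$.

1. With the common share $\beta^*$, every problem of Section II-A satisfies
$$\tau_S\le\frac{\tau}{p\tan(\pi/p)}+\frac72<\frac\tau\pi+\frac72 .$$
2. For each $\eta>0$ there are unpenalized problems, with two parameters per signal and arbitrarily large $\tau$, on which all fixed shares $\beta_1,\ldots,\beta_p$ give $\tau/\tau_S\le p\tan(\pi/p)+\eta$.
3. There are unpenalized problems, with scalar parameters and arbitrarily large $\tau$, on which every iteration (13) gives $\tau/\tau_S<2\pi$.

Part 1 follows from Theorem 4. With $c=c_p(\beta^*)\in(\pi,4)$, the additive term there is $1/c+2c/3+1/2<7/2$. Parts 2 and 3 are proved in Appendix C. In both, the design may depend on the problem.

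## VI. Discussion

For the designs and model studied here, the speed-up over EM that can be guaranteed per cycle is bounded independently of $p$. The least informative spaces are far from the best guarantee: for large $p$ they can be about $p/(2\pi^2)$ times slower than EM. Harmonic shares remove this risk at no extra cost per cycle.

These are worst-case results. For orthogonal signals, the share $\beta=1$ converges in one cycle and is the better choice. The fixed order also matters. For scalar parameters, Li and Sun [15] prove a bound for freshly permuted cycles that gives a gain of order $p$ when $\tau\gg p$. Likewise, our bounds count cycles, and the half-circle design performs at most about four effective updates per cycle on average.

Three questions remain open. Theorem 1 concerns reduction of the error by a constant factor, so it does not determine the root-convergence factor of time-varying designs. For general fixed spaces, Theorem 5 leaves a gap between $p\tan(\pi/p)$ and $2\pi$. Finally, Theorem 1 does not cover over-relaxing spaces such as the one in Section II-B.

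## Appendix A: Mean-Square Convergence

We prove Theorem 3 by correcting the iterate with a resolvent, a standard device for Markov processes [16]. Throughout, $C$ denotes constants that depend only on $p$.

Let $\|x^0\|=1$ and $\delta=1/(\tau+p)$. The error never increases, so by enlarging $C_p$ we may assume that $\delta$ is small.

A step with share 1 is the orthogonal projection $\Pi_k$ onto $V_k=\{x:(Hx)_k=0\}$. Put $Q_k=I-\Pi_k$. By (1), $p(D+P)\le(\tau+p)H$, and therefore

$$\mathcal E(x):=\frac1p\sum_k\|Q_kx\|^2=\frac1px'H(D+P)^{-1}Hx\ge\delta\|x\|^2. \tag{14}$$

Let $k_0=1,k_1,\ldots$ be the selected indices. Let $\xi_t\in V_{k_t}$ be the error after step $t$, and put $\mathcal E_t=\mathcal E(\xi_t)$. Write $E_t$ for expectation given the history through step $t$.

For each $j$, the event $k_{t+2}=j$ has conditional probability at least $p^{-2}$. On that event,

$$\|Q_j\xi_t\|^2\le\|\xi_t-\xi_{t+2}\|^2\le2\big(\|\xi_t\|^2-\|\xi_{t+2}\|^2\big).$$

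Taking expectations and summing gives

$$\sum_tE\,\mathcal E_t\le4p^2. \tag{15}$$

*The resolvent.* Let $q=\delta^{5/8}$. Let $\nu\ge0$ be independent of the indices, with $\Pr(\nu=i)=q(1-q)^i$. Define the contractions

$$U_k=E\big[\Pi_{k_\nu}\cdots\Pi_{k_0}\mid k_0=k\big],\qquad R=\frac1p\sum_kU_k .$$

Conditioning on the first jump gives

$$U_k=\Big(qI+(1-q)\sum_jT_{kj}U_j\Big)\Pi_k. \tag{16}$$

We claim that

$$\langle x,Rx\rangle\ge(1+\delta/q)\|Rx\|^2, \tag{17}$$

$$\|RQ_k\|\le C\sqrt q,\qquad \|(U_k-R)x\|\le C\sqrt{q\,\mathcal E(x)}, \tag{18}$$

$$\|x\|\le\|U_kx\|+\sqrt{p\,\mathcal E(x)/q}\qquad(x\in V_k). \tag{19}$$

Fix a unit vector $z$. Put $w_k=U_k^\dagger z\in V_k$, with mean $\bar w=R^\dagger z$. By (16),

$$w_k=qz+(1-q)\sum_jT_{kj}w_j-f_k,\qquad f_k\perp V_k. \tag{20}$$

Take the inner product with $w_k$, average over $k$, and use (12). Together with (14), this yields

$$\delta\|\bar w\|^2\le\mathcal E(\bar w)\le\frac1p\sum_k\|w_k-\bar w\|^2=q\big(\langle z,\bar w\rangle-\|\bar w\|^2\big)\le\frac q4. \tag{21}$$

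This proves (17) for $R^\dagger$. That inequality is equivalent to $\|2(1+\delta/q)R^\dagger-I\|\le1$, so it also holds for $R$. The first bound in (18) follows from $\|Q_k\bar w\|\le\|\bar w-w_k\|$.

For the second bound, (20) and (21) give $\|f_k\|\le C\sqrt q$. The matrix $B=T-J/p$ is skew-symmetric. Subtracting the average of (20) gives

$$\big(I-(1-q)B\big)(w-\bar w)=\bar f-f,$$

where the matrix acts on the index $k$. Its inverse has norm at most one. Hence $w_k-\bar w$ is a combination of the $f_j$ with bounded coefficients. Since $\langle f_j,x\rangle=\langle f_j,Q_jx\rangle$, we get $|\langle w_k-\bar w,x\rangle|\le C\sqrt{q\,\mathcal E(x)}$, as required.

For (19), start the process at $\xi_0=x$ and $k_0=k$. Then

$$\langle x,x-\xi_\nu\rangle=\sum_{i=1}^\nu\langle Q_{k_i}x,Q_{k_i}\xi_{i-1}\rangle\le\sqrt{p\,\mathcal E(x)}\,\sqrt\nu\,\|x\|,$$

because the squared step lengths sum to at most $\|x\|^2$. Now use $E\xi_\nu=U_kx$ and $E\nu\le1/q$.

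*The drift.* Put $v_t=U_{k_t}\xi_t$. By (16),

$$E_tv_{t+1}-v_t=-\frac q{1-q}(\xi_t-v_t).$$

The vectors $\xi_t$, $v_t$, and $R\xi_t$ have norm at most one, and $\delta\le q$. So (17) and (18) give

$$\langle v_t,\xi_t-v_t\rangle\ge\frac\delta q\|v_t\|^2-C\sqrt{q\mathcal E_t}.$$

Also,

$$v_{t+1}-v_t=(v_{t+1}-R\xi_{t+1})-RQ_{k_{t+1}}\xi_t-(v_t-R\xi_t),$$

so (18) gives $\|v_{t+1}-v_t\|^2\le Cq(\mathcal E_t+\mathcal E_{t+1})$. Expanding the square and using $2q\sqrt{q\mathcal E_t}\le q^2+q\mathcal E_t$, we obtain

$$E_t\|v_{t+1}\|^2\le(1-2\delta)\|v_t\|^2+Cq\,E_t(\mathcal E_t+\mathcal E_{t+1})+Cq^2 .$$

Iterating and using (15),

$$E\|v_t\|^2\le e^{-2\delta t}+C(q+q^2/\delta)\le e^{-2\delta t}+C\delta^{1/4}.$$

Let $g=\lceil\delta^{-7/8}\rceil$. If $t\ge g$, then (15) supplies an integer $s\in[t-g,t]$ with $E\,\mathcal E_s\le C/g$. Apply (19) at time $s$ and use $\|\xi_t\|\le\|\xi_s\|$. This gives

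$$\big(E\|\xi_t\|^2\big)^{1/2}\le e^{-\delta t}+C\delta^{1/8}. \tag{22}$$

For $t<g$, the same bound follows from $\|\xi_t\|\le1$.

*Counting cycles.* If $N<\delta^{-3/4}$, then $\rho^{4N}\ge1-C\delta^{1/4}$ and the theorem is immediate. Otherwise take $t=\lfloor4N-N^{2/3}\rfloor$. The jumps are independent and bounded, with mean $p/4$. By Chebyshev's inequality, step $t$ falls outside the first $N$ cycles with probability at most $CN^{-1/3}\le C\delta^{1/4}$.

Finally, $\delta t\ge(4N/\tau)(1-C\delta^{1/4})$ and $\rho\ge e^{-1/\tau}$. Hence $e^{-\delta t}\le\rho^{4N}+C\delta^{1/4}$, and the theorem follows from (22). □

## Appendix B: Eigenvalue Bounds

We prove part 1 of Theorem 4 and the "if" direction of part 3.

Put $d=1/\beta$. Let $\mu\ne0$ be an eigenvalue of (13), with complex eigenvector $x$, so that

$$\big((d-1)D-L'\big)x=\mu(dD+P+L)x .$$

If $Dx=0$, then every $A_kx_k$ vanishes, which would force $\mu=0$. We may therefore normalize $x^*Dx=1$. Put $g=x^*Fx$, $q=x^*Px$, $b=\operatorname{Im}x^*Lx$, and

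$$r=d-1+\frac{1-g}2+ib.$$

Then $\mu=r/(r+g+q)$, and so

$$\frac{|\mu|^2}{1-|\mu|^2}=\frac{|r|^2}{(g+q)(2n+q)}. \tag{23}$$

If $\tau q\ge p$, set $G=F$ and $t=0$. Otherwise set

$$G=F+\frac{\tau P-pD}{1+\tau},\qquad t=\frac{p-\tau q}{1+\tau}.$$

By (1), $G\ge0$ in both cases, and its off-diagonal blocks are those of $F$. Let $v_k=G^{1/2}x^{(k)}$, where $x^{(k)}$ retains only block $k$ of $x$. Define

$$w=\sum_k|v_k|^2=1-t,\qquad \gamma=\Big|\sum_kv_k\Big|^2=g-t,\qquad \eta=q+t .$$

Since $\tau\eta\ge p-t$ and $0\le t\le p/(1+\tau)$,

$$\eta\ge\frac{pw}\tau,\qquad \eta\ge\frac p{1+\tau}. \tag{24}$$

We bound $b$ by a Fourier argument of the kind used for discrete Wirtinger inequalities [17]. Let $K_{kl}=\frac12\operatorname{sign}(k-l)$, so that $ib=\sum_{k,l}K_{kl}v_k^*v_l$. Summing a geometric series shows that the compression of $K$ to $\mathbf 1^\perp$ has eigenvectors $(e^{2\pi ijk/p})_k$ and eigenvalues

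$$-\tfrac i2\cot(\pi j/p),\qquad j=1,\ldots,p-1. \tag{25}$$

Also $\mathbf 1'K\mathbf 1=0$ and $|K\mathbf 1|^2/p=(p^2-1)/12$. Split $(v_k)$ into its mean and its deviations, whose squared norms are $\gamma/p$ and $w-\gamma/p$. This gives

$$|b|\le b_pw+\sqrt{\gamma(pw-\gamma)/3}. \tag{26}$$

*Part 1.* Since $r=d-1+(w-\gamma)/2+ib$ and $0\le w\le1$, inequality (26) implies

$$|r|\le\sqrt{n^2+b_p^2}+\sqrt{p\gamma/3}.$$

By Cauchy–Schwarz and $g+q=\gamma+\eta$,

$$\frac{|r|^2}{g+q}\le\frac{n^2+b_p^2}{\eta}+\frac p3 .$$

Substitute this and (24) into (23). The result follows because $s/(1-s)\le2s^2/(1-s^2)+\frac12$ for $0\le s<1$.

*Part 3 for $p\le19$.* Now $d=1$, and $w>0$ because $r\neq0$. Divide $r$, $\gamma$, and $\eta$ by $w$, and put $\Lambda=p/\tau$. Equations (23) and (24) give

$$|\mu|^{-2}-1\ge\frac{(\gamma+\Lambda)(1+\Lambda)}{|r|^2},\qquad\text{whereas}\qquad \rho^{-2}-1=\frac{2\Lambda}p\Big(1+\frac\Lambda{2p}\Big).$$

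With $u=2|r|^2/p$, it suffices to prove

$$\gamma+(1+\gamma-u)\Lambda+\Big(1-\frac u{2p}\Big)\Lambda^2>0. \tag{27}$$

We have $|r|\le w^{-1}\sum_{k>l}|v_k||v_l|\le(p-1)/2$, so the last coefficient is at least $3/4$. The left side of (27) is therefore at least $\Lambda(1+\gamma+\sqrt{3\gamma}-u)$.

By (26) and $b_p\le p/(2\pi)$,

$$u\le\frac1{c_p(1)}+\frac2\pi\sqrt{\frac p3}\,\sqrt\gamma+\frac23\gamma .$$

For $2\le p\le19$, direct evaluation gives $c_p(1)\ge c_{19}(1)>1.02$ and $(2/\pi)\sqrt{p/3}<1.61<\sqrt3$. Hence $u<1+\gamma+\sqrt{3\gamma}$, which proves (27). □

## Appendix C: Slowly Converging Examples

Let $H_0\ge0$ be singular, with identity diagonal blocks. Let the columns of $V$ be a Euclidean orthonormal basis of its null space. Take $P=0$ and $F=H=H_0+\varepsilon I$, so that $\tau=p/\varepsilon+p-1$.

The matrix inverted in (13) is

$$S=\Gamma+K_0+H/2,\qquad \Gamma=D/2+\Omega\ge I/2,\qquad K_0=(L-L')/2 .$$

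The eigenvalues of $H^{-1}S$ are $1/(1-\mu)$, where $\mu$ ranges over the eigenvalues of (13).

Suppose that $\Gamma\to\Gamma_0$ as $\varepsilon\to0$. Then $\varepsilon H^{-1}S\to VV'(\Gamma_0+K_0)$. Each eigenvalue $\omega$ of $V'(\Gamma_0+K_0)V$ has positive real part and yields an eigenvalue $\mu=1-\varepsilon/\omega+o(\varepsilon)$. Consequently,

$$\limsup\frac\tau{\tau_S}\le p\operatorname{Re}\frac1\omega. \tag{28}$$

*Completion of Theorem 4.* Take $H_0=J$ and a common share. By (25), we may use $\omega=n+ib_p$, and the right side of (28) is $c_p(\beta)$. Together with part 1, this proves part 2. For $p\ge20$ we have $c_p(1)<2\pi^2/p<1$, so $\rho_S>\rho$ for small $\varepsilon$. This completes part 3. □

*Completion of Theorem 5.* Let $v=(e^{2\pi ik/p}/\sqrt p)_k$, and fix a small $t>0$. We use two matrices, each scaled to have unit diagonal.

- For part 2, $H_0$ is the real $2p\times2p$ form of $J+t(I-vv^*)$. Each complex coordinate is one block.
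- For part 3, $H_0$ is $J+t(I-VV')$, where $V=\sqrt2\,[\operatorname{Re}v\ \ \operatorname{Im}v]$.

In both cases the null space has dimension two. The matrix $V'K_0V$ has eigenvalues $\pm ib$, where $b\to b_p$ as $t\to0$ by (25). Moreover, $\operatorname{tr}(V'\Gamma V)\ge\operatorname{tr}\Gamma/p$.

If either assertion failed, there would be a sequence $\varepsilon\to0$ and designs that violate it. Along that sequence $\tau_S=O(1/\varepsilon)$, and so

$$\frac{\operatorname{tr}\Gamma}{p\varepsilon}\le\operatorname{tr}(H^{-1}\Gamma)\le\operatorname{tr}(H^{-1}S)=\sum_\mu\frac1{1-\mu}=O(1/\varepsilon).$$

Thus $\Gamma$ is bounded, and (28) applies along a subsequence.

In part 2, each block of $\Gamma_0$ is a multiple of the identity. Hence $\omega=\bar n\pm ib$ for some real $\bar n>0$, and $\operatorname{Re}(1/\omega)\le1/(2b)$. Since $p/(2b_p)=p\tan(\pi/p)$, this is a contradiction if $t$ was chosen small enough.

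In part 3, the real $2\times2$ matrix $V'(\Gamma_0+K_0)V-I/2$ has nonnegative definite symmetric part, so its determinant is at least $b^2$. Some eigenvalue $\omega$ therefore satisfies $|\omega-\frac12|\ge b$. For $p\ge5$ and small $t$ we have $b>\frac12$, so $\omega$ lies outside the open disk with diameter $[0,\frac12+b]$. Equivalently, $\operatorname{Re}(1/\omega)\le1/(\frac12+b)$. Since

$$\frac p{\frac12+b_p}=\frac{2p}{1+\cot(\pi/p)}<2\pi,$$

this is again a contradiction for small $t$. □

## References

[1] J. A. Fessler and A. O. Hero, "Space-alternating generalized expectation-maximization algorithm," *IEEE Trans. Signal Processing*, vol. 42, no. 10, pp. 2664–2677, 1994.

[2] A. P. Dempster, N. M. Laird, and D. B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," *J. Royal Stat. Soc. Series B*, vol. 39, pp. 1–38, 1977.

[3] M. Feder and E. Weinstein, "Parameter estimation of superimposed signals using the EM algorithm," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 36, pp. 477–489, 1988.

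[4] X.-L. Meng, "On the rate of convergence of the ECM algorithm," *Ann. Stat.*, vol. 22, pp. 326–339, 1994.

[5] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," arXiv:1604.07130.

[6] C.-P. Lee and S. J. Wright, "Random permutations fix a worst case for cyclic coordinate descent," arXiv:1607.08320.

[7] J. Gaitonde and E. Mossel, "Comparison theorems for the mixing times of systematic and random scan dynamics," arXiv:2410.11136.

[8] S. Kayalar and H. L. Weinert, "Error bounds for the method of alternating projections," *Math. Contr. Signals Syst.*, vol. 1, pp. 43–59, 1988.

[9] P. Oswald, "On the convergence rate of SOR: A worst case estimate," *Computing*, vol. 52, pp. 245–255, 1994.

[10] A. Beck and L. Tetruashvili, "On the convergence of block coordinate descent type methods," *SIAM J. Optim.*, vol. 23, pp. 2037–2060, 2013.

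[11] Y. Kamri, F. Glineur, J. M. Hendrickx, and I. Necoara, "On the worst-case analysis of cyclic block coordinate descent type algorithms," arXiv:2507.16675.

[12] Y. Kamri, J. M. Hendrickx, and F. Glineur, "Numerical design of optimized first-order algorithms," arXiv:2507.20773.

[13] B. P. Welford, "Note on a method for calculating corrected sums of squares and products," *Technometrics*, vol. 4, pp. 419–420, 1962.

[14] Y. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM J. Optim.*, vol. 22, pp. 341–362, 2012.

[15] X. Li and R. Sun, "Tight complexity of randomly permuted coordinate descent," arXiv:2612.09654.

[16] C. Kipnis and S. R. S. Varadhan, "Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions," *Commun. Math. Phys.*, vol. 104, pp. 1–19, 1986.

[17] K. Fan, O. Taussky, and J. Todd, "Discrete analogs of inequalities of Wirtinger," *Monatsh. Math.*, vol. 59, pp. 73–90, 1955.
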